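\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\oo}{\mathfrak o}
\DeclareMathOperator{\Spa}{span}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}

\title{THE NUMBER OF MATRIX-VECTOR PRODUCTS\\
NEEDED FOR KRYLOV SUBSPACES OF\\
HIGHER-ORDER LINEAR DYNAMICAL SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

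\begin{document}
\maketitle

\begin{abstract}
Compact Arnoldi methods for a general linear dynamical system of order
$l$ store one vector per step, but they still form up to $l$
matrix-vector products per step. We show that this factor can be
replaced by a slowly growing function of the number $k$ of steps. Our
algorithm only applies the matrix polynomial of the system to vectors.
We analyze it with rounding errors in all operations on long vectors,
while operations on small projected matrices are taken to be exact.
It returns an Arnoldi decomposition of a nearby system, possibly of
larger order. For each fixed $\varepsilon>0$, backward error $\delta$
is reached with an average of $O(k^{\varepsilon}\log(1/\delta))$
products per step and polynomial amplification of rounding errors.
We also determine the trade-off between products and precision. For
single-input systems with $l\ge k$, computed with $d\ge(\log_2k)^2$
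times the number of digits required in the result, and for
$\delta\to0$, the optimal number of products per step is
$\Theta(1+\log k/\log d)$. The lower bound holds for all adaptive
randomized algorithms that access the system through products with its
coefficients, its values, or its partial sums.
\end{abstract}

\noindent{\small\emph{AMS subject classification:} 65F25, 65F50, 65Y20, 68Q17.}

\section{Introduction.}\label{sec-intro}

A linear dynamical system of order $l$ with $n_0$ state variables can be
treated by Krylov-subspace methods once it has been written as a
first-order system with $ln_0$ variables. Freund~\cite{Fre} addressed
the resulting growth in cost by proving that the block-Krylov subspaces
of this formulation are made of $l$ copies of a subspace
$S_n\subseteq\complex^{n_0}$. He left open how to construct bases of
these subspaces efficiently and stably.

The same structure underlies the second-order and two-level orthogonal
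Arnoldi procedures~\cite{BaiS,KreR,LuSB}, the compact rational Krylov
method~\cite{VanMM}, and the tensor form~\cite{JarMR} of the infinite
Arnoldi method~\cite{JarMM}; see also~\cite{JarC}. These algorithms
remove the factor $l$ from the storage and the orthogonalization of long
vectors. The factor remains in the matrix-vector products. For general
coefficient matrices, step $j$ recovers $\min\{j,l\}$ blocks of a basis
vector and multiplies each by its own coefficient. If $l$ is at least
the number $k$ of steps, as happens for expansions of non-polynomial
problems, this takes $\Theta(k^2)$ products and, with standard matrix
multiplication, $\Theta(n_0k^3)$ further operations. A first-order
system needs $k$ products and $O(n_0k^2)$ operations. Savings are known
for special coefficients, for example for those of low
rank~\cite{JarC} and for the waveguide problem in~\cite{JarMR}.

If only the moments of the system are wanted, then the
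divide-and-conquer schemes for online convolution~\cite{Ban,HaiLS,Hoe}
need $O(\log k)$ products per step. Moment vectors typically approach
linear dependence at a geometric rate, however, and this is the reason
for using Krylov-subspace methods in the first place~\cite{FelF}.
Orthogonalization destroys the convolution structure on which those
schemes depend.

In this paper, we study how many products an Arnoldi process for a
higher-order system requires. We give an algorithm whose number of
products does not depend on $l$. With an average of
$O(k^\varepsilon\log(1/\delta))$ products per step, it attains backward
error $\delta$ and amplifies rounding errors only polynomially. With
$d$-fold precision, $d\ge(\log_2k)^2$, and small $\delta$, it needs
$O(1+\log k/\log d)$ products per step. These statements treat
computations with small matrices as exact, and they allow the perturbed
system to have order up to the dimension of the subspace. We then prove
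that the second bound is optimal up to a constant factor for
single-input systems with $l\ge k$, in the limit $\delta\to0$, among
algorithms that use the products specified in
Subsection~\ref{ssec-model}. In particular, in this setting a bounded
number of products per step is possible only if $d$ grows like a power
of $k$.

The algorithm combines approximate diagonalization~\cite{BanKMS,Dav}
with the rebuilding schedules of Bentley and Saxe~\cite{BenS}. It
removes a perturbation parameter by interpolation, as in~\cite{Bin}. The
lower bound starts with the rotation argument of oracle
complexity~\cite{NemY,WooS}. Like the cell-probe bound for online
convolution in~\cite{CliJ}, it adds up contributions from many time
scales. Its main step is a count of correct digits by means of module
lengths. Lower bounds for ordinary linear systems, such
as~\cite{DerEM}, concern the number of Krylov steps, whereas ours
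concerns the cost of a step.

The paper proceeds as follows. Section~\ref{sec-prelim} defines Arnoldi
decompositions and the model of computation. Section~\ref{sec-main}
states the results, and Section~\ref{sec-proofs} proves them, with two
lemmas deferred to appendices. Section~\ref{sec-mor} returns to model
reduction, and Section~\ref{sec-conc} lists some open questions.

We write $\|\cdot\|$ for the Euclidean vector norm and the spectral
matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The conjugate
transpose and the pseudoinverse of $A$ are $A^H$ and $A^+$, and $e_j$ is
the $j$-th unit vector. An \emph{interval} of indices is a nonempty set
of consecutive integers.

\section{Arnoldi decompositions of higher-order systems.}\label{sec-prelim}

Consider a system $P(d/dt)\,x(t)=Bf(t)$, where $P$ is an
$n_0\times n_0$ matrix polynomial of degree at most $l$ and
$B\in\complex^{n_0\times m}$. Let $P(s_0)$ be nonsingular, and set
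\[
T(\lambda):=P(s_0)^{-1}P(s_0+\lambda)=I-\sum_{i=1}^l\lambda^iM_i,\qquad
R:=P(s_0)^{-1}B,
\]
\[
\mu:=\max\bigl\{1,\ \|[\,M_1\ \cdots\ M_l\,]\|\bigr\}.
\]
After removing dependent inputs and changing the input basis, we may
assume that $R^HR=I$. The \emph{moments} $R_j$ are defined by
$T(\lambda)^{-1}R=\sum_{j\ge0}\lambda^jR_j$. With $M_i:=0$ for $i>l$,
they satisfy $R_0=R$ and $R_j=\sum_{i=1}^jM_iR_{j-i}$.

\subsection{A compact representation.}

Let $k\ge1$ be the number of steps. We set $n:=k+m$ and
$l':=\max\{l,n\}$, and we always assume $n\le n_0$. Let
$Z\in\complex^{n\times k}$ consist of the first $k$ columns of $I_n$.
We use the matrices
\begin{equation}\label{comp}
\Cc:=\begin{bmatrix}M_1&\cdots&M_{l'-1}&M_{l'}\\ I&&&0\\
&\ddots&&\vdots\\ &&I&0\end{bmatrix},\qquad
\Rc:=\begin{bmatrix}R\\0\\\vdots\\0\end{bmatrix},\qquad
\Vc:=\begin{bmatrix}C\\CN\\\vdots\\CN^{l'-1}\end{bmatrix},
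\end{equation}
where $C\in\complex^{n_0\times n}$ and $N\in\complex^{n\times n}$. The
first block of $\Cc^j\Rc$ is $R_j$. Representing a long matrix $\Vc$ by
a pair $(C,N)$ is familiar from invariant pairs~\cite{Kre}, and a
related recurrence for orthogonalized moments appears in~\cite{SloLL}.

\begin{definition}\label{def}
Let $0<\delta\le1/2$. A \emph{$\delta$-Arnoldi decomposition of length
$k$} consists of $C$, $N$, $H\in\complex^{n\times k}$, and a nonsingular
upper triangular $U_0\in\complex^{m\times m}$, with these properties.
\begin{itemize}
\item[(i)] $N_{ij}=0$ for $j<i+m$, $H_{ij}=0$ for $i>j+m$, and
$H_{j+m,j}\ne0$ for all $j$.
\item[(ii)] $\|\Vc^H\Vc-I\|\le\delta$.
\item[(iii)] There are $\tilde M_1,\dots,\tilde M_{l'}$ and $\tilde R$ with
\[
\|[\,\tilde M_1-M_1\ \cdots\ \tilde M_{l'}-M_{l'}\,]\|\le\delta\mu,\qquad
\|\tilde R-R\|\le\delta,
\]
whose matrices~\eqref{comp} satisfy
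\begin{equation}\label{arn}
\tilde\Cc\,\Vc Z=\Vc H,\qquad
\tilde\Rc=\Vc\begin{bmatrix}U_0\\0\end{bmatrix}.
\end{equation}
\end{itemize}
\end{definition}

By (i) and~\eqref{arn}, for every $j\le n$ the first $j$ columns of
$\Vc$ and of $[\,\tilde\Rc\ \ \tilde\Cc\tilde\Rc\ \cdots]$ span the same
space. Thus $\Vc$ is a nearly orthonormal basis of an exact block-Krylov
subspace of a nearby system. The identity and zero blocks of $\Cc$ are
not perturbed. The nearby system has order at most $l'$, so the order is
preserved when $l\ge n$.

\subsection{The model of computation.}\label{ssec-model}

Our algorithm handles long vectors by three operations of
\emph{accuracy} $u$.
\begin{itemize}
\item[(E1)] An \emph{evaluation} returns $T(\lambda)v$, where
$|\lambda|<1$, with an error of norm at most $u\mu\|v\|$.
\item[(E2)] A linear combination $\sum_i\gamma_iv_i$ is formed with an
error of norm at most $u\sum_i|\gamma_i|\,\|v_i\|$.
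\item[(E3)] A matrix $G\in\complex^{(n_0+n)\times n}$ is factored column
by column into $Q$ and an upper triangular $U$, with
$\|Q^HQ-I\|\le u$ and $\|G-QU\|\le u\|G\|$. If one of the last $n$ rows
vanishes in the first $j$ columns of $G$, then it does so in $Q$.
\end{itemize}
In floating-point arithmetic, (E2) and (E3) hold with $u$ equal to the
unit roundoff times a polynomial in the dimensions. For (E3), one uses
Householder reflections~\cite[Chapter~19]{Hig}. All computations with
matrices of order at most $n$ are regarded as exact. Their size depends
on neither $n_0$ nor $l$.

For the lower bound, we give the algorithm more power. A \emph{product}
of accuracy $u$ takes any $\lambda\ne0$, any interval
$\Ic\subseteq\{1,\dots,l\}$, and any vector $v$, and it returns
\begin{equation}\label{prod}
\sum_{i\in\Ic}\lambda^iM_iv\quad\text{with an error of norm at most}\quad
u\mu\max_{i\in\Ic}|\lambda|^i\,\|v\|.
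\end{equation}
This includes evaluations, the products $M_iv$ of compact Arnoldi
methods, and products with Fourier transforms of blocks of consecutive
coefficients. The algorithm knows $R$ and learns about the $M_i$ only
through products. It may choose these adaptively and at random, and all
its other computations are exact and free. It must work whatever errors
occur within the stated tolerance.

\section{Main results.}\label{sec-main}

We first state what can be achieved and then what cannot. All proofs are
in Section~\ref{sec-proofs}.

\subsection{The upper bound.}

\begin{theorem}\label{thm1}
Let $0<\delta\le1/2$, and let $D$, $\rho$, $p$ be positive integers. Assume
\begin{equation}\label{cond}
k<\binom{D+\rho}{\rho}\qquad\text{and}\qquad
u\le\mu^{-1}\,(2pn)^{-72D}\,\delta^{\,1+9D/p}.
\end{equation}
Then, in the model {\rm(E1)--(E3)}, a $\delta$-Arnoldi decomposition of
length $k$ can be computed with at most $p\rho k$ evaluations and
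$O(p\rho\,n_0n^2)$ arithmetic operations in {\rm(E2)} and {\rm(E3)}.

The algorithm uses random numbers, but these bounds and the correctness
of the output hold in every run. The expected work with small matrices
is $O(p\rho n^3)$ operations, together with eigendecompositions of
matrices of order at most $k$ whose orders have expected sum at most
$2p\rho k$.
\end{theorem}

The order $l$ does not occur in these bounds. The counts are $p\rho$
times those of the Arnoldi process for a first-order system with $n_0$
variables. One choice of the parameters gives polynomial error
amplification.

\begin{corollary}\label{cor1}
Fix $\varepsilon>0$. In the model {\rm(E1)--(E3)}, a $\delta$-Arnoldi
decomposition of length $k$ can be computed with
$O(k^{1+\varepsilon}\log(1/\delta))$ evaluations and
$O(n_0n^{2+\varepsilon}\log(1/\delta))$ operations in {\rm(E2)} and
{\rm(E3)}, provided that
\[
\delta\ge\mu\,\bigl(4n\lceil\log_2(1/\delta)\rceil\bigr)^{72\lceil1/\varepsilon\rceil}\,u .
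\]
\end{corollary}

Another choice is $p=1$ and $D=\rho=\lceil\log_2(k+1)\rceil$. It uses
at most $\lceil\log_2(k+1)\rceil$ evaluations per step on average, and
$O(\log n\,\log(n/\delta)+\log\mu)$ digits.

\subsection{The lower bound.}

The lower bound holds even for the easier task of approximating the
moments.

\begin{theorem}\label{thm2}
Let $k$, $l$, $\rho$, $d$ be positive integers, and let $\kappa>0$.
Suppose that for all sufficiently small $\delta>0$ and all $n_0>k$,
there is an algorithm with the following property. For every system with
$m=1$ and $\mu=1$, it uses at most $\rho k$ products~\eqref{prod} of
accuracy $u=\delta^d$ and, with probability at least $1/2$, returns each
of $R_1,\dots,R_k$ with error at most $\kappa\delta$. Then
\[
\min\{k,l\}<\bigl(1024\,\rho^2(d+1)\bigr)^{24\rho}.
\]
\end{theorem}

The number $d$ is the ratio of working digits to required digits. Let
$\rho_*(k,l,d)$ be the least positive integer $\rho$ such that, for all
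sufficiently small $\delta$ and all $n_0>k$, $\rho k$ products of
accuracy $\delta^d$ suffice to compute a $\delta$-Arnoldi decomposition
of length $k$ with probability at least $1/2$, for every system with
$m=\mu=1$.

\begin{corollary}\label{cor2}
There are absolute constants $c_1,c_2,k_0>0$ such that, for
$l\ge k\ge k_0$ and all integers $d\ge(\log_2k)^2$,
\[
c_1\Bigl(1+\frac{\log k}{\log d}\Bigr)\le\rho_*(k,l,d)\le
c_2\Bigl(1+\frac{\log k}{\log d}\Bigr).
\]
The upper bound is attained with evaluations alone.
\end{corollary}

For example, if $d$ is a fixed power of $\log_2k$ with exponent at least
two, then the optimal number of products per step is
$\Theta(\log k/\log\log k)$.

\section{Proofs.}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{thm1}.}

For a square matrix $A$, let
\[
F(C,A):=\sum_{i=1}^lM_i\,C\,A^{i-1}.
\]
The first block of $\Cc\Vc$ is $F(C,N)$, so step $j$ of the Arnoldi
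process needs $F(C,N)e_j$. If $Ax=\lambda x$ with $\lambda\ne0$, then
\begin{equation}\label{one}
F(C,A)\,x=\frac{Cx-T(\lambda)Cx}{\lambda}
\end{equation}
costs one evaluation. We therefore replace the nilpotent matrix $N$ by
diagonalizable matrices close to it. These are block triangular, so that
most of their eigenvectors survive from one step to the next.

Set
\[
\tau:=\frac{\delta^{1/p}}{64k^2},\qquad K:=\frac{24pk^3}{\tau},\qquad
\Gamma:=K^{3D}.
\]
Then $1536k^5\le K\le(2pn)^8\delta^{-1/p}$, and~\eqref{cond} gives
\begin{equation}\label{usmall}
u\mu\le\delta K^{-9D}.
\end{equation}
Throughout, $\omega$ ranges over the $p$-th roots of unity. The block
structure is given by the following schedule, which is the binomial
transform of~\cite{BenS}.

\begin{lemma}\label{lem-sched}
If $k<\binom{D+\rho}{\rho}$, there are partitions $\Pi_j$ of
$\{1,\dots,j\}$, $0\le j\le k$, into at most $D$ intervals, with two
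properties. First, $\Pi_j$ arises from $\Pi_{j-1}$ by uniting $\{j\}$
with some number, possibly zero, of its last intervals. Second, each
index lies in at most $\rho$ distinct intervals altogether.
\end{lemma}

\begin{proof}
We build a schedule for $\binom{D+\rho}{\rho}-1$ indices. It is empty if
$D=0$ or $\rho=0$. Otherwise, run the schedule for $(D,\rho-1)$, and
unite all its indices with the next one. Keep this interval, and run the
schedule for $(D-1,\rho)$ on the indices that follow. The claims follow
by induction and Pascal's rule.
\end{proof}

Let $N_\Ic$ be the principal submatrix of $N$ on an interval
$\Ic\in\Pi_j$. Suppose that matrices $E_\Jc$ have been chosen for the
intervals $\Jc\in\Pi_j$ that precede $\Ic$. We call $E_\Ic$
\emph{admissible} if the following conditions hold for every $\omega$.
\begin{itemize}
\item[(a)] $\|E_\Ic\|_F\le\tau/(4k)$.
\item[(b)] $N_\Ic+\omega E_\Ic$ has an eigenvector matrix $X_\Ic$ with
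unit columns and $\|X_\Ic^{-1}\|_F\le K$.
\item[(c)] Its eigenvalues have distance at least $1/K$ from zero and
from the eigenvalues of $N_\Jc+\omega E_\Jc$ for all preceding $\Jc$.
\end{itemize}
Let $C_j$ be the first $j$ columns of $C$, and let $N_j$ be the leading
$j\times j$ submatrix of $N$. Let $E^{(j)}$ be block diagonal with
blocks $E_\Ic$, $\Ic\in\Pi_j$. If all these blocks are admissible, then
$N_j+\omega E^{(j)}$ has a unique block upper triangular eigenvector
matrix $X^{(j,\omega)}$ whose diagonal blocks are the matrices $X_\Ic$.

By (E3), we will always have $\|C_j\|,\|N_j\|\le1+1/(2k)$, and $N_j$
will be strictly upper triangular. For $j\le k$, the finite Neumann
series gives $\|(I-zN_j)^{-1}\|\le2k$ for $|z|\le1$. Hence
\begin{equation}\label{res}
\bigl\|\bigl(I-z(N_j+E)\bigr)^{-1}\bigr\|\le4k\qquad
\text{for } |z|\le1,\quad \|E\|\le\frac1{4k}.
\end{equation}
In particular, the eigenvalues of $N_j+E$ satisfy
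$|\lambda|\le1-1/(4k)$. The same statements hold for $N_\Ic$. The next
lemma is proved in Appendix~A.

\begin{lemma}\label{lem-diag}
A matrix $E_\Ic$ with independent centered complex Gaussian entries of
variance $\tau^2/(64k^3|\Ic|)$ is admissible with probability at least
$1/2$. If all blocks of $E^{(j)}$ are admissible, then every column of
$X^{(j,\omega)}$ and of its inverse has $1$-norm at most $\Gamma$.
\end{lemma}

\paragraph{The algorithm.}
We use (E3) to factor, column by column,
\begin{equation}\label{qr}
G:=\begin{bmatrix}R&Y\\0&Z\end{bmatrix}\approx QU,\qquad
Q=:\begin{bmatrix}C\\N\end{bmatrix},\qquad Y=[\,y_1\ \cdots\ y_k\,].
\end{equation}
By (E3), $N$ has the zero pattern in Definition~\ref{def}(i). After the
first $m$ columns have been factored, we do the following for
$j=1,\dots,k$. Note that $C_j$ and $N_j$ are known at the start of step
$j$.
\begin{enumerate}
\item Let $\Ic$ be the last interval of $\Pi_j$. Draw Gaussian matrices
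as in Lemma~\ref{lem-diag} until an admissible $E_\Ic$ is found.
\item For each $\omega$ and each $i\in\Ic$, let $x_{i\omega}$ be column
$i$ of $X^{(j,\omega)}$, with eigenvalue $\lambda_{i\omega}$. Compute and
store
\[
v_{i\omega}:=C_jx_{i\omega},\qquad
t_{i\omega}:=T(\lambda_{i\omega})\,v_{i\omega}.
\]
\item With $g_{i\omega}$ the $(i,j)$ entry of $(X^{(j,\omega)})^{-1}$,
compute
\begin{equation}\label{yj}
y_j:=\sum_\omega\sum_{i=1}^j\frac{g_{i\omega}}{p\,\lambda_{i\omega}}\,
(v_{i\omega}-t_{i\omega}),
\end{equation}
and factor column $m+j$ of $G$.
\end{enumerate}
As long as an interval remains in the partition, so do all intervals
before it. Its eigenvalues then do not change, and its eigenvectors are
only extended by zeros. Thus the stored vectors with $i\notin\Ic$ are
still valid in~\eqref{yj}.

By Lemma~\ref{lem-sched}, Step~2 uses at most $p\rho k$ evaluations in
total. Each $v_{i\omega}$ costs $O(n_0k)$ operations, each $y_j$ costs
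$O(pn_0k)$, and~\eqref{qr} costs $O(n_0n^2)$. Given $X_\Ic$, the new
block columns of $X^{(j,\omega)}$ and of its inverse are obtained from
the old ones in $O(k^2|\Ic|)$ operations. Step~1 needs at most two draws
on average. This proves all operation counts.

\paragraph{The error in $y_j$.}
Consider the vector polynomial
$\varphi(\zeta):=F(C_j,N_j+\zeta E^{(j)})\,e_j$. Since $N$ is upper
triangular, $\varphi(0)=F(C,N)e_j$. By~\eqref{one}, the exact value
of~\eqref{yj} is $p^{-1}\sum_\omega\varphi(\omega)$.

Let $|\zeta|\le1/\tau$ and $A:=N_j+\zeta E^{(j)}$. By (a), \eqref{res},
and Parseval's identity, $\sum_{i\ge0}\|A^ie_j\|^2\le16k^2$. Therefore
$\|\varphi(\zeta)\|\le8k\mu$, and the coefficient of $\zeta^r$ in
$\varphi$ has norm at most $8k\mu\tau^r$. Averaging over $\omega$ keeps
only the exponents divisible by $p$, so
\begin{equation}\label{trunc}
\Bigl\|\frac1p\sum_\omega\varphi(\omega)-\varphi(0)\Bigr\|
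\le16k\mu\tau^p\le\frac{\delta\mu}{4k}.
\end{equation}

We now bound the rounding errors. From
$|\lambda_{i\omega}|\le1-1/(4k)$, we get
$\|T(\lambda_{i\omega})\|\le3\sqrt k\,\mu$. By Lemma~\ref{lem-diag} and
(E2), the computed $v_{i\omega}$ has error at most $2u\Gamma$ and norm at
most $4\Gamma$. By (E1), the computed $t_{i\omega}$ has error at most
$10\sqrt k\,\mu u\Gamma$ and norm at most $16\sqrt k\,\mu\Gamma$. By (c),
the moduli of the factors $g_{i\omega}/(p\lambda_{i\omega})$ add up to at
most $K\Gamma$. Hence the computed $y_j$ differs from the exact value
of~\eqref{yj} by at most
\[
32\sqrt k\,\mu uK\Gamma^2\le\mu uK^{8D}.
\]
These estimates refer to the computed $C$ and $N$, so errors made in
earlier steps do not accumulate in them. With~\eqref{usmall}
and~\eqref{trunc}, we obtain
\begin{equation}\label{Yerr}
\|Y-F(C,N)Z\|\le\delta\mu/3.
\end{equation}

\paragraph{The backward error.}
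We have $C^HC=(I-N^HN)+(Q^HQ-I)$ and $N^{k+1}=0$. A telescoping sum
gives
\[
\Vc^H\Vc-I=\sum_{i=0}^{k}(N^H)^i\,(Q^HQ-I)\,N^i.
\]
The norm of this matrix is at most $2(k+1)u\le\delta/100$, which
proves~(ii).

Let $M:=[\,M_1\ \cdots\ M_{l'}\,]$, so that $F(C,N)=M\Vc$.
By~\eqref{Yerr}, $\|Y\|\le2\mu$. Hence $\|G\|\le3\mu$ and
$\|G-QU\|\le3u\mu$. Let $U_0$ be the leading $m\times m$ block of $U$,
and let $H_0$ be the last $k$ columns of $U$. The matrix
$\tilde R:=C_mU_0$ satisfies $\|\tilde R-R\|\le3u\mu\le\delta$. In
particular, $U_0$ is nonsingular. The first $m$ columns of $N$ vanish,
so the second relation in~\eqref{arn} holds.

The zero patterns of $N$ and $H_0$ imply that $NH_0=Z\Theta$ with an
upper triangular $\Theta\in\complex^{k\times k}$, and
$\|\Theta-I\|\le3u\mu$ by~\eqref{qr}. We return $H:=H_0\Theta^{-1}$.
This matrix has the required zero pattern, and $NH=Z$. Thus
$N_{j,j+m}H_{j+m,j}=1$, which completes~(i). Moreover,
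$\|CH-Y\|\le21u\mu^2$. By~\eqref{usmall} and~\eqref{Yerr}, it follows
that $\|CH-M\Vc Z\|\le\delta\mu/2$. Define
\[
[\,\tilde M_1\ \cdots\ \tilde M_{l'}\,]:=M+(CH-M\Vc Z)\,(\Vc Z)^+ .
\]
Since $\|(\Vc Z)^+\|\le2$, the perturbation has norm at most
$\delta\mu$. The first block row of $\tilde\Cc\Vc Z=\Vc H$ holds by this
definition. The other block rows read $CN^{i-1}Z=CN^iH$, and they follow
from $NH=Z$. This proves~(iii) and the theorem. \qed

\subsection{Proof of Theorem~\ref{thm2}.}

We show that on each of many time scales, more than $k/8$ of the
products must be adapted to that scale. A single product can be adapted
to at most three scales.

\paragraph{A system without relations.}
Let $q_0:=\rho k$. Let $\Fc$ be the space with an orthonormal basis
consisting of the words
\[
i_1i_2\cdots i_r\,g,\qquad 0\le r\le q_0,\quad i_1,\dots,i_r\in\{1,\dots,l\},
\quad g\in\{b,\eta_1,\dots,\eta_{q_0}\}.
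\]
The operator $\Lc_i$ prefixes the letter $i$ if $r<q_0$, and it gives
zero if $r=q_0$. Its adjoint $\partial_i$ deletes a leading letter $i$
and annihilates all other words. We have
$\|[\,\Lc_1\ \cdots\ \Lc_l\,]\|=1$.

Let $r_0,\dots,r_k$ be the moments of the system with coefficients
$\Lc_i$ and starting vector $b$. Then $r_j$ is the sum of all words that
end in $b$ and whose letters add up to $j$. With $r_j:=0$ for $j<0$,
\begin{equation}\label{shift}
\partial_ir_j=r_{j-i},\qquad 1\le i\le l.
\end{equation}
The next lemma is proved in Appendix~B.

\begin{lemma}\label{lem-red}
Under the assumptions of Theorem~\ref{thm2}, for every sufficiently
small $\delta$ there are numbers $\lambda_q\ne0$, intervals
$\Ic_q\subseteq\{1,\dots,l\}$, and vectors $a_q,y_q,x_j\in\Fc$, where
$1\le q\le q_0$ and $1\le j\le k$, such that
\begin{equation}\label{free}
\begin{gathered}
y_q=\sum_{i\in\Ic_q}\lambda_q^i\Lc_ia_q+\tfrac12\delta^d\eta_q,\qquad
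a_q\in W_{q-1},\qquad \|\lambda_q^ia_q\|\le1\quad(i\in\Ic_q),\\
x_j\in W_{q_0},\qquad \|x_j-r_j\|\le(\kappa+1)\delta .
\end{gathered}
\end{equation}
Here $W_t:=\Spa\{b,y_1,\dots,y_t\}$.
\end{lemma}

\paragraph{Passage to power series.}
For fixed intervals $\Ic_q$, the conditions of Lemma~\ref{lem-red} are
semialgebraic in $\delta$ and in the real and imaginary parts of the
unknowns. We include among the unknowns the coefficients that express
membership in the spaces $W_t$. There are finitely many choices of
intervals, so one choice works for arbitrarily small $\delta$. The set
of $\delta$ for which it works is semialgebraic, and thus contains some
$(0,\delta_0)$. A solution can be chosen as a semialgebraic function of
$\delta$, and such functions have Puiseux expansions at zero; see
\cite[Chapters~2 and~3]{BasPR}. Hence, for some positive integer
$\alpha$, all unknowns can be taken to be Laurent series in
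$\xi:=\delta^{1/\alpha}$.

From now on, spans are taken over $\complex((\xi))$. Let
$\oo:=\complex[[\xi]]$. We write $\val$ for the order in $\xi$, and
$\len$ for the length of an $\oo$-module, which is its dimension over
$\complex$. Let $\Fc_\oo$ be the free $\oo$-module on the words. The
inequalities in~\eqref{free} become
\begin{equation}\label{int}
\lambda_q^ia_q\in\Fc_\oo\quad(i\in\Ic_q),\qquad
x_j-r_j\in\xi^\alpha\Fc_\oo .
\end{equation}
Set $\Wc_t:=W_t\cap\Fc_\oo$, and let
$x=c_0b+\sum_{q\le t}c_qy_q\in\Wc_t$. The coefficient of the word
$\eta_q$ in $x$ is $c_q\xi^{d\alpha}/2$. Also, $a_q$ involves only words
with fewer than $q$ letters. Therefore
\begin{equation}\label{der}
\val c_q\ge-d\alpha,\qquad
\partial_ix=\sum_{q\le t:\ i\in\Ic_q}c_q\lambda_q^ia_q .
\end{equation}
In particular, $\partial_i\Wc_t\subseteq\Wc_{t-1}$ for $t\ge1$.

Let $\Hc$ be the submodule of $\Fc_\oo/\xi^\alpha\Fc_\oo$ generated by
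$r_0,\dots,r_k$. These vectors are sums of disjoint nonempty sets of
words, so they form a basis of $\Hc$ over $\oo/\xi^\alpha\oo$. Let
$\sigma$ be the restriction of $\partial_1$ to $\Hc$. By~\eqref{shift},
$\partial_i=\sigma^i$ on $\Hc$ for $1\le i\le l$. Define
\[
\Hc_t:=\Hc\cap(\text{image of }\Wc_t\text{ in }\Fc_\oo/\xi^\alpha\Fc_\oo).
\]
One may think of $\len\Hc_t$ as the total number of correct digits of
the moments that are available after $t$ products.

The module $\Hc_0$ is generated by $r_0$, and $\Hc_{q_0}=\Hc$
by~\eqref{int}. The module $\Wc_t/\Wc_{t-1}$ is finitely generated and
embeds in the line $W_t/W_{t-1}$, so it is cyclic. Its subquotient
$\Hc_t/\Hc_{t-1}$ is then also cyclic. We conclude that
\begin{equation}\label{chain}
\len(\Hc_{q_0}/\Hc_0)=k\alpha,\qquad
\len(\Hc_t/\Hc_{t-1})\le\alpha,\qquad
\sigma\Hc_t\subseteq\Hc_{t-1}.
\end{equation}

\paragraph{One time scale.}
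Let $L$ be a positive multiple of $8$ with $9\rho L\le\min\{k,l\}$, and
set $w:=4\rho L$. We call the index $q$ \emph{critical at scale $L$} if
\begin{equation}\label{crit}
\frac1{128\rho^2L}<\frac{\val\lambda_q}{\alpha}<\frac{8(d+1)}{L},
\end{equation}
or if an endpoint of $\Ic_q$ lies in $[L/8,\,9\rho L]$.

\begin{lemma}\label{lem-win}
Suppose that $t<t'\le t+w$ and $\len(\Hc_{t'}/\Hc_t)>(L-1)\alpha$. Then
at least $L/2$ of the indices $q\in(t,t']$ are critical at scale $L$.
\end{lemma}

\begin{proof}
Let $\nu$ be the number of critical indices in $(t,t']$. For every other
index $q\in(t,t']$, the interval $\Ic_q$ either is disjoint from
$[L/8,9\rho L]$ or contains all integers in it. In the second case, we
call $q$ \emph{fast} if $\val\lambda_q\ge8(d+1)\alpha/L$. Otherwise we
call it \emph{slow}, and then
\[
\val\lambda_q\le\theta:=\lfloor\alpha/(128\rho^2L)\rfloor .
\]
We construct a polynomial that removes the contributions of all
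$q\in(t,t']$ from~\eqref{der}.

Let $\phi(z):=\prod_{q\text{ slow}}(1-z/\lambda_q)$. Let $\psi$ be the
product of $\phi$ and the Taylor polynomial of $1/\phi$ of degree $w-1$.
Then $\psi\equiv1\pmod{z^w}$, $\deg\psi<2w$, and $\psi(\lambda_q)=0$ for
slow $q$. The coefficient of $z^j$ in $\psi$ is a homogeneous polynomial
of degree $j$ in the numbers $1/\lambda_q$, with integer coefficients.
Hence $\xi^\beta\psi\in\oo[z]$ for $\beta:=2w\theta$.

Consider polynomials of the form
\[
g(z)=\sum_ig_iz^i:=\xi^\beta\psi(z)f(z),\qquad
f(z)=z^{L/4}(f_0+f_1z+\dots+f_\nu z^\nu).
\]
We require $\sum_{i\in\Ic_q}g_i\lambda_q^i=0$ for every critical
$q\in(t,t']$. These are $\nu$ homogeneous linear equations in $\nu+1$
unknowns. Choose a nonzero solution, scaled so that $f\in\oo[z]$ and
$f\not\equiv0\pmod\xi$. There are at most $w$ critical and slow indices
together, so $g$ involves only exponents $i$ with
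\[
L/4\le i\le L/4+2w\le9\rho L\le l .
\]

Let $y\in\Hc_{t'}$, and let $x\in\Wc_{t'}$ represent $y$.
By~\eqref{der},
\begin{equation}\label{sum}
\sum_ig_i\,\partial_ix=\sum_{q\le t'}c_q
\Bigl(\sum_{i\in\Ic_q}g_i\lambda_q^i\Bigr)a_q .
\end{equation}
For $q\in(t,t']$, the inner sum vanishes if $q$ is critical or slow, or
if $\Ic_q$ is disjoint from $[L/8,9\rho L]$. If $q$ is fast and
$i\ge L/4$, then \eqref{int} and~\eqref{der} give
\[
c_q\lambda_q^ia_q=c_q\,\lambda_q^{\,i-L/8}\,\bigl(\lambda_q^{L/8}a_q\bigr)
\in\xi^{-d\alpha}\,\xi^{(d+1)\alpha}\Fc_\oo=\xi^\alpha\Fc_\oo .
\]
The left-hand side of~\eqref{sum} lies in $\Fc_\oo$. The terms with
$q\le t$ therefore add up to an element of $W_t\cap\Fc_\oo=\Wc_t$.
Reducing~\eqref{sum} modulo $\xi^\alpha$, we obtain
$g(\sigma)y\in\Hc_t$. Now $g-\xi^\beta f\in z^w\oo[z]$, and
$\sigma^w\Hc_{t'}\subseteq\Hc_t$ by~\eqref{chain}. Hence
\begin{equation}\label{ann}
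\xi^\beta f(\sigma)\,\Nc=0,\qquad\text{where }\Nc:=\Hc_{t'}/\Hc_t .
\end{equation}

The module $\Nc$ has a filtration with at most $w$ cyclic quotients, so
it is generated by $w$ elements. Since $\oo$ is a principal ideal domain,
the same holds for $f(\sigma)\Nc$. By~\eqref{ann},
\[
\len f(\sigma)\Nc\le w\beta=2w^2\theta\le\alpha L/4 .
\]
For an endomorphism of a module of finite length, the kernel and the
cokernel have the same length. Thus
\begin{align*}
\len\bigl(\Nc/f(\sigma)\Nc\bigr)
&\le\len\bigl(\Hc_{t'}/f(\sigma)\Hc_{t'}\bigr)
=\len\bigl(\Hc_{t'}\cap\ker f(\sigma)\bigr)\\
&\le\len\ker f(\sigma)=\len\bigl(\Hc/f(\sigma)\Hc\bigr).
\end{align*}
The last module is isomorphic to $\oo[z]/(\xi^\alpha,z^{k+1},f)$. Its
reduction modulo $\xi$ has dimension at most $\deg f$, because
$f\not\equiv0\pmod\xi$. Its length is therefore at most
$\alpha\deg f\le\alpha(L/4+\nu)$. Altogether,
$(L-1)\alpha<\len\Nc\le\alpha(L/2+\nu)$, and so $\nu\ge L/2$.
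\end{proof}

\paragraph{Summation over the scales.}
For $0\le s\le\lfloor k/L\rfloor$, let $t_s$ be the least $t$ with
$\len(\Hc_t/\Hc_0)\ge sL\alpha$. By~\eqref{chain}, these indices exist,
and $\len(\Hc_{t_s}/\Hc_{t_{s-1}})>(L-1)\alpha$. There are at least
$k/(2L)$ disjoint windows $(t_{s-1},t_s]$. Fewer than $k/(4L)$ of them
contain more than $w$ indices, since $q_0=\rho k$. Applying
Lemma~\ref{lem-win} to the others, we find that more than $k/8$ indices
are critical at scale $L$.

Let $\Delta:=1024\rho^2(d+1)$, and suppose that
$\min\{k,l\}\ge\Delta^{24\rho}$. Then the $24\rho$ scales
$L=8\Delta^s$, $0\le s<24\rho$, all satisfy $9\rho L\le\min\{k,l\}$. For
these scales, the ranges~\eqref{crit} are pairwise disjoint, and so are
the ranges $[L/8,9\rho L]$. An index $q$ is thus critical at no more
than three scales, one for $\lambda_q$ and one for each endpoint of
$\Ic_q$. It follows that $3\rho k>24\rho\cdot k/8$, which is a
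contradiction. \qed

\subsection{Proofs of the corollaries.}

For Corollary~\ref{cor1}, take
\[
D:=\lceil1/\varepsilon\rceil,\qquad \rho:=\lceil Dk^{1/D}\rceil,\qquad
p:=\lceil\log_2(1/\delta)\rceil .
\]
Then $\binom{D+\rho}{\rho}\ge(1+\rho/D)^D>k$ and
$\delta^{9D/p}\ge2^{-9D}$. Hence~\eqref{cond} holds, and
Theorem~\ref{thm1} applies.

For the upper bound in Corollary~\ref{cor2}, take
\[
p:=1,\qquad D:=\lfloor(d-1)/18\rfloor,\qquad
\rho:=\lceil3\log k/\log d\rceil .
\]
For large $k$, we have $\rho\le\log_2k\le\sqrt d$ and
$D/\rho\ge d^{1/3}$. Thus $\binom{D+\rho}{\rho}>(D/\rho)^\rho\ge k$. If
$\delta\le(2n)^{-8}$, then $u=\delta^d\le\delta^{1+18D}$
satisfies~\eqref{cond}.

For the lower bound, let a $\delta$-Arnoldi decomposition with $m=1$ be
given. Set $h_0:=U_0e_1$ and $h_j:=HZ^Hh_{j-1}$. By~\eqref{arn},
$\tilde\Cc^j\tilde\Rc=\Vc h_j$ for $j\le k$. So $Ch_j$ is the $j$-th
moment of the perturbed system, and it is obtained without further
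products. Moments are polynomials in the data and $\mu=1$. Hence
$\|Ch_j-R_j\|\le\kappa\delta$, where $\kappa$ depends only on $k$.
Theorem~\ref{thm2} now gives
\[
\log k<24\rho_*\log\bigl(1024\rho_*^2(d+1)\bigr).
\]
Since $1\le\rho_*\le\sqrt d$ by the upper bound, the claim follows. \qed

\section{Application to model reduction.}\label{sec-mor}

We now relate the decomposition to the subspaces of~\cite{Fre} and
comment on the cost of an evaluation.

\subsection{Pad\'e-type models.}

In the first-order formulation of~\cite[Section~5]{Fre}, the first block
of the frequency-domain state is $P(s_0+\lambda)^{-1}B=T(\lambda)^{-1}R$.
The first block row of the block-Krylov matrix there is thus
$[\,R_0\ \ {-R_1}\ \ R_2\ \cdots]$. In the absence of deflation, $S_n$
is spanned by the first $n$ columns of this matrix. By
Definition~\ref{def}, the range of $C$ is exactly the span of the first
$n$ moment columns of the perturbed system.

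Let $\tilde T(\lambda):=I-\sum_i\lambda^i\tilde M_i$, and let the columns
of $S$ be an orthonormal basis of the range of $C$. The first
$\lfloor n/m\rfloor$ Taylor coefficients of
$\tilde T(\lambda)^{-1}\tilde R$ have their columns in this range, and
$S^H\tilde T(0)S=I$. It follows that
\[
S\bigl(S^H\tilde T(\lambda)S\bigr)^{-1}S^H\tilde R
=\tilde T(\lambda)^{-1}\tilde R+O\bigl(\lambda^{\lfloor n/m\rfloor}\bigr).
\]
The reduced model $(S^HT(\lambda)S,\ S^HR)$ of the given system is
therefore close to a Pad\'e-type model of the perturbed one. The two
differ by at most $\delta\mu$ in the coefficients and by at most
$\delta$ in the input matrix.

\subsection{The cost of an evaluation.}

An evaluation consists of one product with $P(s_0+\lambda)$ and one
solve with the fixed matrix $P(s_0)$. No derivatives of $P$ are needed.
Since~\eqref{yj} is linear, the solves can also be postponed until the
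sum has been formed, which leaves one solve per step.

If $P(s_0+\lambda)$ is given by $l+1$ coefficient matrices, Horner's rule
would bring back a factor $l$. The piecewise approximations of
Moroz~\cite{Mor} avoid this. The unit disc can be covered by $O(l)$ discs
whose doubles lie in $|\lambda|\le1+1/l$. On that larger disc,
$\|P(s_0+\lambda)\|$ is at most $e$ times the sum of the norms of its
coefficients. By Cauchy's estimate, $O(\log(1/u))$ precomputed Taylor
terms per disc give accuracy $u$ relative to that sum. If the
coefficients have a common sparsity pattern, then the precomputed
matrices have it too.

\section{Concluding remarks.}\label{sec-conc}

In the model of Subsection~\ref{ssec-model}, the number of products in an
Arnoldi process for a higher-order system can be bounded independently of
the order. For single-input systems with $l\ge k$, $d\ge(\log_2k)^2$, and
$\delta\to0$, we have determined this number up to a constant factor.
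The results are asymptotic. The constants have not been optimized, no
numerical experiments are reported, and for small orders such as $l=2$
the existing compact methods remain preferable.

Several questions are open. For $d=3$ and $l\ge k$, Theorem~\ref{thm2}
gives a lower bound of order $\log k/\log\log k$ per step, while
Theorem~\ref{thm1} with $D=\rho=\lceil\log_2(k+1)\rceil$ and $p=9D$ gives
$O(\log^2k)$. For $k$ much larger than $l$, we do not know whether
$\log k$ can be replaced by $\log l$ in the upper bound. Finally,
Theorem~\ref{thm2} does not cover products with arbitrary linear
combinations of the coefficients.

\section*{Appendix A.}

Here we prove Lemma~\ref{lem-diag}. We use the following
result~\cite[Theorem~1.5]{BanKMS}. Let $A\in\complex^{r\times r}$ with
$\|A\|\le1$, let $0<\gamma<1$, and let $G$ have independent centered
complex Gaussian entries of variance $1/r$. Then, for every open set
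$\Omega\subseteq\complex$, the eigenvalues of $A+\gamma G$ satisfy
\[
\mathbb E\sum_{\lambda_i\in\Omega}\operatorname{cond}(\lambda_i)^2
\le\frac{r^2}{\pi\gamma^2}\operatorname{area}(\Omega).
\]
Here $\operatorname{cond}(\lambda_i)\ge1$ is the norm of the spectral
projector, and the eigenvalues are almost surely distinct. The inequality
is invariant under a common scaling of $A$, $\gamma$, and $\Omega$, so it
also holds for $\|A\|\le2$.

We have $E_\Ic=\gamma G$ with $\gamma=\tau/(8k^{3/2})$ and $r=|\Ic|\le k$.
Since $\mathbb E\|G\|_F^2=r$, Markov's inequality shows that (a) fails
with probability at most $1/4$. Fix $\omega$, and note that $\omega G$
has the same distribution as $G$. If (a) holds, then all eigenvalues of
$N_\Ic+\omega E_\Ic$ lie in the open unit disc, by~\eqref{res}. Moreover,
$\|X_\Ic^{-1}\|_F^2=\sum_i\operatorname{cond}(\lambda_i)^2$. The
probability that (a) holds and (b) fails is therefore at most
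$k^2/(\gamma K)^2$. Condition (c) excludes at most $k$ open discs of
radius $1/K$, so it fails with probability at most $k^3/(\gamma K)^2$.
Since $\gamma K=3pk^{3/2}$, the sum of these bounds over all $\omega$ is
at most $2/9$. This proves the first claim.

For the second claim, let $X_0$ be block diagonal with blocks $X_\Ic$.
Then $\|X_0\|_F\le\sqrt k$ and $\|X_0^{-1}\|\le K$, and
\[
X_0^{-1}\bigl(N_j+\omega E^{(j)}\bigr)X_0
=\operatorname{diag}(\lambda_1,\dots,\lambda_j)+B_0,
\]
where $B_0$ is strictly block upper triangular with
$\|B_0\|\le\|B_0\|_F\le2\sqrt k\,K\le K^2$.

Fix $i$. Let $\Sigma_-$ be diagonal, with entry $1/(\lambda_i-\lambda_t)$
in position $t$ if the interval of $t$ precedes that of $i$, and with
zeros elsewhere. Define $\Sigma_+$ in the same way with the intervals
that follow that of $i$. By (c), $\|\Sigma_\pm\|\le K$. There are at most
$D$ intervals, so substitution shows that
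\[
\sum_{s=0}^{D-1}(\Sigma_-B_0)^se_i\qquad\text{and}\qquad
e_i^H\sum_{s=0}^{D-1}(B_0\Sigma_+)^s
\]
are right and left eigenvectors for $\lambda_i$. Both have norm at most
$2K^{3D-3}$.

These two families are biorthogonal. For indices in different intervals,
the eigenvalues differ. For indices in the same interval, the two vectors
overlap only in that interval, where they are coordinate vectors. Let
$X_1$ be the matrix of right eigenvectors. Then the left eigenvectors are
the rows of $X_1^{-1}$, and both matrices have norm at most
$2\sqrt k\,K^{3D-3}$. Since $X^{(j,\omega)}=X_0X_1$, every column of
$X^{(j,\omega)}$ and of its inverse has $1$-norm at most
$2kK^{3D-2}\le\Gamma$. \qed

\section*{Appendix B.}

Here we prove Lemma~\ref{lem-red}. Fix $\delta$, and choose
$\varepsilon>0$ so that
\[
\varepsilon\sqrt l\le\tfrac12\delta^d,\qquad
\varepsilon\,(\|r_j\|+\kappa\delta)\le\delta\quad(1\le j\le k).
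\]
Let $\Phi:\Fc\to\complex^{n_0}$ be a uniformly distributed isometry, with
$n_0$ to be chosen below. We run the algorithm on the system
\[
M_i:=\Phi\Lc_i\Phi^H,\qquad R:=\Phi b .
\]
This system has $\mu=1$ and $R_j=\Phi r_j$. We may assume that exactly
$q_0$ products $(\lambda_q,\Ic_q,v_q)$ are requested, and that they are
scaled so that $\max_{i\in\Ic_q}|\lambda_q|^i\|v_q\|=1$.

First consider an idealized run. In it, $a_q$ is the orthogonal
projection of $\Phi^Hv_q$ onto $W_{q-1}$, the vector $y_q$ is defined
by~\eqref{free}, and the reply is $\Phi y_q$. The vectors $a_q$ and $y_q$
depend on $\Phi$ only through its restriction to $W_{q-1}$. By induction
on $t$, we get the following. Conditionally on the random numbers of the
algorithm, on $R$, and on the first $t$ replies, the restriction of
$\Phi$ to $W_t^\perp$ is a uniformly distributed isometry into
$(\Phi W_t)^\perp$. Hence every vector $v$ that the algorithm produces
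after $t$ replies satisfies, in conditional expectation,
\[
\mathbb E\operatorname{dist}(\Phi^Hv,W_t)^2
\le\frac{\dim\Fc}{n_0-q_0-1}\,\|v\|^2 .
\]
Apply this to the $q_0$ vectors $v_q$ and to the $k$ output vectors. If
$n_0$ is large enough, then with probability greater than $1/2$ each of
them satisfies $\operatorname{dist}(\Phi^Hv,W_t)\le\varepsilon\|v\|$ for
its value of $t$. We call this the good event.

On the good event, each reply differs from the exact product by at most
$\varepsilon\sqrt l+\delta^d/2\le\delta^d$. Now let the actual oracle
give the idealized reply as long as it is within the tolerance
of~\eqref{prod}, and exact products afterwards. This oracle is
legitimate, and on the good event the two runs coincide. The algorithm
succeeds with probability at least $1/2$, so there is an outcome in the
good event for which it succeeds.

For this outcome, let $\hat R_j$ be the output for $R_j$, and let $x_j$
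be the orthogonal projection of $\Phi^H\hat R_j$ onto $W_{q_0}$. Then
\[
\|x_j-r_j\|\le\varepsilon\|\hat R_j\|+\|\Phi^H(\hat R_j-R_j)\|
\le(\kappa+1)\delta .
\]
The remaining conditions in~\eqref{free} hold by construction, because
$\|a_q\|\le\|v_q\|$. \qed

\end{document}
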